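# MINIMAX-OPTIMAL ENSEMBLE SAMPLING FOR REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ensemble sampling explores by following one randomly chosen model from a collection trained on permanently perturbed data. In linear Markov decision processes (MDPs), its best known regret bound is $\widetilde{\mathcal O}(d^2H^{3/2}\sqrt T+d^4H^4)$, for feature dimension $d$, horizon $H$ and $T$ steps. The minimax rate is $dH\sqrt T$. We close this gap with a variance-weighted algorithm that keeps $\widetilde{\mathcal O}(d)$ persistently perturbed members and runs the greedy policy of a uniformly chosen member in each episode. Its capped variant has regret $\widetilde{\mathcal O}(dH\sqrt T+d^3H^3)$. The second term also improves on the $d^5H^4$ recently obtained for a minimax-optimal algorithm without ensembles. Without the cap, the signed and absolute variants improve the previous leading terms by a factor $\sqrt{dH}$ and the previous lower-order terms by a factor $H$. Individual members are neither optimistic nor monotone in time, so the usual construction of variance weights fails. We replace it with logarithmically many nested data layers, each of which certifies the weights of the layer below.

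## 1 INTRODUCTION

Randomizing the value function is a common way to explore in reinforcement learning (RL). Ensemble sampling (ES) does so by perturbing each observation once for each of several models, and then following one model per episode (Osband et al., 2016; Lu and Van Roy, 2017). We ask whether this mechanism must lose statistical efficiency.

Linear MDPs (Jin et al., 2020) give the question a precise form. Every algorithm has worst-case regret $\Omega(dH\sqrt T)$ for large $T$ (Zhou et al., 2021), and optimistic algorithms match this rate up to lower-order terms (Agarwal et al., 2023; He et al., 2023; Zhao et al., 2026). The frequentist guarantees for randomized methods are weaker. Methods that redraw their noise in every episode reach $\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$ (Ishfaq et al., 2021; 2024a). Feel-good posterior sampling reaches $\widetilde{\mathcal O}(dH^{3/2}\sqrt T)$ in expectation, given an accurate enough sampler (Ishfaq et al., 2024b).

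The closest work to ours is Anonymous (2026), who analyze persistent ensembles in this model. Their algorithm, ES-LSVI, has two modes. The signed mode has regret $\widetilde{\mathcal O}(d^2H^2\sqrt T+d^4H^5)$ with $\widetilde{\mathcal O}(dH)$ members. The absolute mode has regret $\widetilde{\mathcal O}(d^2H^{3/2}\sqrt T+d^4H^4)$ with $\widetilde{\mathcal O}(d)$ members.

The standard route to the minimax rate weights each transition by an inverse variance. A weight is fixed when its transition is collected, so it must remain valid for every value function fitted later. He et al. (2023) ensure this by taking running minima of optimistic values. An ensemble member can lie below the optimal value, however, and a running minimum would make that error permanent.

We introduce *layered ensemble sampling with least-squares value iteration* (**LES-LSVI**), which needs no monotone estimates. Our contributions are the following.

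- **Minimax regret.** In its capped mode, LES-LSVI has regret $\widetilde{\mathcal O}(dH\sqrt T+d^3H^3)$ with $\widetilde{\mathcal O}(d)$ members. To our knowledge, this is the first minimax-optimal guarantee for ES in linear MDPs.
- **Shorter burn-in.** The leading term dominates after $d^4H^3$ episodes. The bound $\widetilde{\mathcal O}(dH\sqrt T+d^5H^4)$ of Zhao et al. (2026) requires $d^8H^5$ episodes.
- **Better bounds for both existing modes.** We obtain $\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T+d^4H^4)$ with signed perturbations and $\widetilde{\mathcal O}(d^{3/2}H\sqrt T+d^4H^3)$ with absolute perturbations. Both modes need only $\widetilde{\mathcal O}(d)$ members.

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=\sqrt{v^\top Av}$. The letter $C$ denotes a universal constant that may change between occurrences. The symbol $\widetilde{\mathcal O}$ omits factors polylogarithmic in $d,H,K$ and $1/\delta$.

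**Markov decision process.** The MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $P_h$ and deterministic rewards $r_h\in[0,1]$. For a pair $x=(s,a)$, let $P_hf(x)$ and $\mathbb V_hf(x)$ be the mean and variance of $f(s')$ under $s'\sim P_h(\cdot\mid x)$. A Markov policy $\pi$ has values $V_h^\pi$, and $\mathbb E_\pi$ is the expectation over its trajectories. An optimal policy $\pi^*$ has values $V^*_h$ and $Q^*_h$. All value functions vanish at step $H+1$. We assume that maxima over actions are attained measurably, as they are when $\mathcal A$ is finite.

In episode $k\in[K]$, the agent sees an initial state $s_{k,1}$, which may depend on the past. It then runs a policy $\pi_k$, visiting pairs $x_{k,h}=(s_{k,h},a_{k,h})$ and receiving rewards $r_{k,h}$. We put $T=KH$ and

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big].$$

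## 3 ALGORITHMS

LES-LSVI uses a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, and we write $\phi_{k,h}=\phi(x_{k,h})$. Its numerical parameters are set in Section 4.1.

**Nested layers.** Episode $k$ is assigned a random layer $\ell_k\in\{0,\dots,L\}$, with probabilities $p_\ell=2^{-\ell-1}$ for $\ell<L$ and $p_L=2^{-L}$. Layer $\ell$ learns from the episodes

$$\mathcal I_k^\ell=\{i<k:\ell_i\ge\ell\}.$$

Thus layer $0$ uses all the data, and the extra layer $L+1$ uses none. Each transition is stored with a scale $\sigma_{i,h}\ge1$. Define

$$\Lambda_{k,h}^\ell=\lambda I_d+\sum_{i\in\mathcal I_k^\ell}\frac{\phi_{i,h}\phi_{i,h}^\top}{\sigma_{i,h}^2},\qquad u_{k,h}^\ell(x)=\|\phi(x)\|_{(\Lambda_{k,h}^\ell)^{-1}}.$$

The uncertainty $u^\ell_{k,h}$ is nonincreasing in $k$ and nondecreasing in $\ell$.

**Persistent perturbations.** Member $j\in[m]$ has initial vectors $g_h^j\sim\mathcal N(0,I_d)$ and one number $\xi_{i,h}^j\sim\mathcal N(0,1)$ per transition. These are independent, drawn once, and shared by all layers. Put

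$$z_{k,h}^{\ell,j}=\sqrt\lambda\,g_h^j+\sum_{i\in\mathcal I_k^\ell}\frac{\xi_{i,h}^j\phi_{i,h}}{\sigma_{i,h}},\qquad X_{k,h}^{\ell,j}(x)=\eta\,\phi(x)^\top(\Lambda_{k,h}^\ell)^{-1}z_{k,h}^{\ell,j}.$$

The function $X_{k,h}^{\ell,j}$ is the change in the weighted ridge prediction when each reward is shifted by $\eta\sigma_{i,h}\xi^j_{i,h}$ and the regularizer is centered at $\eta g^j_h/\sqrt\lambda$.

**Signed, absolute and capped estimates.** A *draw* $\omega=(j,\kappa)\in\Omega:=[m]\times\{\pm1\}^H$ consists of a member and one sign per step. Its exploration term at step $h$ is

$$\psi_h=\begin{cases}\kappa_hX_{k,h}^{\ell,j}&\text{(signed)},\\ |X_{k,h}^{\ell,j}|&\text{(absolute)},\\ \min\{|X_{k,h}^{\ell,j}|,\ \eta u^\ell_{k,h}\}&\text{(capped)}.\end{cases}$$

The capped mode truncates the perturbation at its nominal standard deviation. We write $\omega=\varnothing$ for no perturbation, in which case $\psi_h=0$.

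**Least-squares value iteration.** Let $\nu(u)$ equal $1$ for $u\le\alpha_L$, equal $0$ for $u\ge\alpha_U$, and be affine in between. Given a layer $\ell$ and a *default value* $b$, the routine $\mathrm{Fit}_k(\ell,b,\omega)$ sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,

$$\begin{aligned}\hat w_h&=(\Lambda_{k,h}^\ell)^{-1}\sum_{i\in\mathcal I_k^\ell}\sigma_{i,h}^{-2}\phi_{i,h}\big[r_{i,h}+V_{h+1}(s_{i,h+1})\big],\\ Q_h&=\nu(u_{k,h}^\ell)\big[\langle\phi,\hat w_h\rangle+\psi_h\big]+\big[1-\nu(u_{k,h}^\ell)\big]b,\qquad V_h(s)=\max_aQ_h(s,a).\end{aligned}\tag{1}$$

This is the value-bounding operator of Zanette et al. (2020) and Anonymous (2026), with a variable default.

Let $b_\ell=(7\ell+2)H$. For $0\le\ell\le L$ and $\omega\in\Omega$, the *fits of episode $k$* are

$$V_k^{\ell,\omega}=\mathrm{Fit}_k(\ell,b_\ell,\omega),\quad V_k^{\ell,+}=\mathrm{Fit}_k(\ell+1,b_\ell+3H,\varnothing),\quad V_k^{\ell,-}=\mathrm{Fit}_k(\ell+1,-H,\varnothing).$$

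We denote the greedy policy of the first by $\pi_k^{\ell,\omega}$. The other two are used only to set the weights.

**Variance weights.** For $\ell\le L$, abbreviate $V^\pm=V^{\ell,\pm}_{k,h+1}$. Let $\hat P$ denote regression on the next layer:

$$\hat Pf(x)=\phi(x)^\top(\Lambda_{k,h}^{\ell+1})^{-1}\sum_{i\in\mathcal I_k^{\ell+1}}\sigma_{i,h}^{-2}\phi_{i,h}f(s_{i,h+1}).$$

Define the following functions of $x$:

$$\begin{aligned}\hat\tau^\ell_{k,h}&=\hat P[(V^+)^2]-\min\{B^2,(\hat PV^+)^2\}+2dB\big(\hat PV^+-\hat PV^-+3\epsilon\big),\\ S^\ell_{k,h}&=\min\big\{4dB^2,\ \max\{\hat\tau^\ell_{k,h},1\}+8dB\beta u_{k,h}^{\ell+1}\big\}.\end{aligned}\tag{2}$$

**Algorithm 1 (LES-LSVI).** Draw all $g_h^j$. Then, for $k=1,\dots,K$:

1. Observe $s_{k,1}$. Independently draw $\ell_k\sim p$ and $\omega_k\sim\mathrm{Unif}(\Omega)$.
2. Compute $V_k^{\ell_k,\omega_k}$, $V_k^{\ell_k,+}$ and $V_k^{\ell_k,-}$. Set $\pi_k=\pi_k^{\ell_k,\omega_k}$.
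3. For $h=1,\dots,H$, choose $a_{k,h}$ by $\pi_k$ and set $\sigma_{k,h}^2=S_{k,h}^{\ell_k}(x_{k,h})$. Observe $r_{k,h}$ and $s_{k,h+1}$, then draw and store $(\xi^j_{k,h})_{j\in[m]}$.

**Remark 1 (Computational cost).** Only one member is fitted in each episode, and each step uses a constant number of ridge regressions. For finite $\mathcal A$, the running time is polynomial in $d,H,K,|\mathcal A|$ and $\log(1/\delta)$.

**Remark 2 (Use of feature norms).** Like ES-LSVI, the algorithm evaluates the norms $u^\ell_{k,h}$. The default affects the value of an executed action on only $\mathrm{poly}(d,H,\log(K/\delta))$ steps (Appendix B.1). On all other steps, the only exploration term added to that action's regression estimate is the perturbation, which the cap can only shrink.

## 4 THEORETICAL RESULTS

### 4.1 LES-LSVI for Linear MDPs

We use the same model and normalization as Anonymous (2026).

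**Definition 1 (Linear MDP).** There are unknown vectors $\theta_h\in\mathbb R^d$ and unknown $\mathbb R^d$-valued signed measures $\mu_h$ with $r_h(x)=\langle\phi(x),\theta_h\rangle$ and $P_h(\cdot\mid x)=\langle\phi(x),\mu_h(\cdot)\rangle$. Moreover, $\|\phi(x)\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d\|f\|_\infty$ for bounded measurable $f$.

It follows that $r_h+P_hV=\langle\phi,w_h(V)\rangle$, where $w_h(V)=\theta_h+\int V\,d\mu_h$.

**Parameters.** Fix $\delta\in(0,1/2)$ and set

$$\iota=\log\frac{8dHK}{\delta},\quad L=\lceil\log_2(2dH)\rceil,\quad\gamma=7L+8,\quad B=\gamma H,\quad\lambda=B^{-2},\quad\epsilon=\frac1d,$$

$$m=\lceil C_md\iota\rceil,\qquad\beta=C_\beta\sqrt d\,\iota,\qquad\Gamma=\sqrt d+2\sqrt{d\log(1+KB^2)+2\log\tfrac{16mH(L+1)}\delta}.$$

Here $C_m$ and then $C_\beta$ are chosen as sufficiently large universal constants. The remaining parameters depend on the mode.

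| Mode | $\eta$ | $\rho$ |
|---|---|---|
| signed | $400\beta\sqrt H$ | $\beta+\eta\Gamma=\widetilde{\mathcal O}(d\sqrt H)$ |
| absolute | $400\beta$ | $\beta+\eta\Gamma=\widetilde{\mathcal O}(d)$ |
| capped | $400\beta$ | $\beta+\eta=\widetilde{\mathcal O}(\sqrt d)$ |

The thresholds are $\alpha_L=\epsilon/(H\rho)$ and $\alpha_U=\alpha_L+H/\rho$. With this choice,

$$1-\nu(u)\le\frac{\rho u}H\ \text{ for all }u\ge0,\qquad \rho u\le\frac\epsilon H+H(1-\nu(u))\ \text{ if }\nu(u)>0.\tag{3}$$

Since all scales are at least one, we also have $B^{-2}I_d\preceq\Lambda_{k,h}^\ell\preceq KI_d$ for $k\le K$.

### 4.2 Regret Bounds

**Theorem 1 (Regret bounds for LES-LSVI).** *In any linear MDP, run Algorithm 1 with the parameters above, so that $m=\mathcal O(d\log(dHK/\delta))$. With probability at least $1-\delta$,*

$$\mathrm{Regret}(K)\le\widetilde{\mathcal O}\big(\rho H\sqrt{dT}+\rho^2d^2H^3\big).$$

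*In the three modes, this gives:*

1. ***Signed mode.*** $\mathrm{Regret}(K)\le\widetilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T+d^4H^4)$.
2. ***Absolute mode.*** $\mathrm{Regret}(K)\le\widetilde{\mathcal O}(d^{3/2}H\sqrt T+d^4H^3)$.
3. ***Capped mode.*** $\mathrm{Regret}(K)\le\widetilde{\mathcal O}(dH\sqrt T+d^3H^3)$.

**Discussion of Theorem 1.** The first two bounds improve every term of the corresponding bounds in Anonymous (2026, Theorem 1), under the same assumptions. The third improves their best leading term by $d\sqrt H$. It matches the lower bound of Zhou et al. (2021) up to logarithms once $K\ge d^4H^3$.

The capped bound is also never worse than the bound for LSVI-UCB (Jin et al., 2020), up to logarithms. Indeed, regret is always at most $T$, and $\min\{T,d^3H^3\}\le d^{3/2}H^{3/2}\sqrt T$.

The theorem concerns a modified algorithm and gives no new bound for ES-LSVI itself. We claim optimality only for the leading term of the capped mode.

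### 4.3 Regret Analysis

Let $\mathcal F_k$ contain $s_{k,1}$ and everything observed or drawn before it, and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. All fits of episode $k$ are $\mathcal F_k$-measurable, including those that the algorithm does not compute. The lemmas below are proved in Appendix B.2.

#### 4.3.1 A confidence radius of order $\sqrt d$

**Step 1. Control of the perturbations.** The exceedance bound of Janz et al. (2026) applies to each weighted layer.

**Lemma 1 (Persistent perturbations).** *There is an event $\mathcal E_1$ of probability at least $1-\delta/4$ on which, for all $k,h,j$, all $\ell\le L$ and all $v\in\mathbb R^d$,*

$$\|z_{k,h}^{\ell,j}\|_{(\Lambda_{k,h}^\ell)^{-1}}\le\Gamma,\qquad\#\Big\{j':\langle v,z_{k,h}^{\ell,j'}\rangle\ge\tfrac1{40}\|v\|_{\Lambda_{k,h}^\ell}\Big\}\ge\frac m{10}.$$

*In particular, $|\psi_h|\le(\rho-\beta)u^\ell_{k,h}$ in every mode.*

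**Step 2. Comparison of fits.** Consider $\mathrm{Fit}_k(\ell,b,\omega)$. We call it *accurate from step $h$* if

$$\|\hat w_t-w_t(V_{t+1})\|_{\Lambda_{k,t}^\ell}\le\beta\quad\text{for }h\le t\le H,$$

and *accurate* if this holds from step $1$.

We may read (1) as stopping the trajectory with probability $1-\nu$ and paying $b$. Under a policy $\pi$, the probability of stopping is

$$q_h^\pi(s)=1-\mathbb E_\pi\Big[\prod_{t=h}^H\nu\big(u_{k,t}^\ell(x_t)\big)\,\Big|\,s_h=s\Big].$$

The next lemma shows that, up to $\epsilon$, all regression errors and perturbations together act like a change of order $H$ in the default.

**Lemma 2 (Value comparison).** *On $\mathcal E_1$, take a fit with default $b\in[-H,b_L+3H]$ that is accurate from step $h\in[H+1]$. Let $\hat\pi$ be its greedy policy. For every Markov policy $\pi$, pointwise on $\mathcal S$,*

$$V_h^\pi+(b-2H)q_h^\pi-\epsilon\ \le\ V_h\ \le\ V_h^{\hat\pi}+(b+H)q_h^{\hat\pi}+\epsilon.\tag{4}$$

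*In particular, $\|V_h\|_\infty\le B$.*

A fit with less data and a sufficiently larger default therefore dominates all later fits, whatever their perturbations. Define

$$D_{k,h}^\ell=V_{k,h}^{\ell,+}-V_{k,h}^{\ell,-}+3\epsilon.$$

**Lemma 3 (Envelope for future fits).** *Work on $\mathcal E_1$. Let $i\le k$ and $\ell'\le\ell\le L$, and suppose that $V_i^{\ell,+}$ and $V_i^{\ell,-}$ are accurate. Then $|V_{i,h}^{\ell,+}-V_h^*|\le D^\ell_{i,h}$. If $V=\mathrm{Fit}_k(\ell',b,\omega)$ has $b\in[-H,b_\ell]$ and is accurate from step $h$, then also*

$$|V_h-V_h^*|\le D_{i,h}^\ell.$$

**Step 3. Concentration of the weighted regressions.** We split each target into $V^*$ and $V-V^*$. Only the second part needs a covering argument, and Lemma 3 bounds its variance on all past transitions. The quantity $\hat\tau^\ell_{k,h}$ in (2) estimates

$$\tau_{k,h}^\ell=\mathbb V_hV_{k,h+1}^{\ell,+}+2dB\,P_hD_{k,h+1}^\ell.$$

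**Lemma 4 (Bellman regression concentration).** *There is an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-3\delta/8$ on which all fits of all episodes are accurate. On $\mathcal E$, for all $k,h$ and $\ell\le L$, pointwise,*

$$\min\{4dB^2,\tau^\ell_{k,h}\}\le S^\ell_{k,h}\le\tau_{k,h}^\ell+1+\min\{4dB^2,16dB\beta u_{k,h}^{\ell+1}\}.\tag{5}$$

#### 4.3.2 Regret and total weight

**Step 4. Conditional expected regret.** Put

$$Y_k=\sum_{h=1}^H\min\{H,\rho u_{k,h}^{\ell_k}(x_{k,h})\},\qquad\bar Y_k^\ell=\mathbb E[Y_k\mid\mathcal F_k,\ell_k=\ell].$$

Write $\mathbb E_\omega$ for the uniform average over $\Omega$.

**Lemma 5 (From optimism to regret).** *On $\mathcal E$, for all $k$ and $\ell\le L$, with values evaluated at $s_{k,1}$,*

$$\mathbb E_\omega\big[V_{k,1}^{\ell,\omega}-V_1^{\pi_k^{\ell,\omega}}\big]\le3\gamma\bar Y_k^\ell,\qquad\mathbb E_\omega\big[V_1^*-V_1^{\pi_k^{\ell,\omega}}\big]\le3000\gamma\bar Y_k^\ell.$$

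**Step 5. Charging the weights to the next layer.** The greedy policy of $V^{\ell,+}_k$ is never played, so its uncertainty need not shrink on its own. However, if the envelope is wide along a trajectory of layer $\ell$, then either that trajectory's policy has large regret or the members of layer $\ell+1$ overestimate their values. Lemma 5 controls both cases, and layer $\ell+1$ is played at least half as often as layer $\ell$.

**Lemma 6 (Total weight).** *Let $\Sigma_k=\sum_h\sigma_{k,h}^2$. On $\mathcal E$, for all $k$,*

$$\mathbb E_k\Sigma_k\le CB^2\big(1+d\gamma\,\mathbb E_kY_k\big).$$

The elliptical potential lemma bounds $\sum_kY_k$ in terms of $\sqrt{\sum_k\Sigma_k}$. Together with Lemma 6, this gives a quadratic inequality whose solution is Theorem 1.

## 5 CONCLUSION

Persistent perturbations and uniform member selection are compatible with minimax regret in linear MDPs. Nested data layers provide valid variance weights without monotone estimates, and they reduce the lower-order term to $d^3H^3$. Our results are theoretical, and we have not evaluated the algorithm experimentally. We leave open whether the cap can be removed and whether the lower-order term can be eliminated.

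## A RELATED WORK

Table 1: Frequentist regret in linear MDPs, without logarithmic factors. A dash means that the entry is omitted or does not apply.

| Algorithm | Leading term | Lower-order term | Persistent members |
|---|---|---|---|
| LSVI-UCB (Jin et al., 2020) | $d^{3/2}H^{3/2}\sqrt T$ | – | – |
| LSVI-UCB++ (He et al., 2023) | $dH\sqrt T$ | $d^7H^8$ | – |
| Zhao et al. (2026) | $dH\sqrt T$ | $d^5H^4$ | – |
| OPT-RLSVI (Zanette et al., 2020) | $d^2H^2\sqrt T$ | – | – |
| LSVI-PHE (Ishfaq et al., 2021) | $d^{3/2}H^{3/2}\sqrt T$ | – | – |
| LSVI-ASE (Ishfaq et al., 2024b) | $dH^{3/2}\sqrt T$ | – | – |
| ES-LSVI, signed (Anonymous, 2026) | $d^2H^2\sqrt T$ | $d^4H^5$ | $dH$ |
| ES-LSVI, absolute (Anonymous, 2026) | $d^2H^{3/2}\sqrt T$ | $d^4H^4$ | $d$ |
| **LES-LSVI, signed** | $d^{3/2}H^{3/2}\sqrt T$ | $d^4H^4$ | $d$ |
| **LES-LSVI, absolute** | $d^{3/2}H\sqrt T$ | $d^4H^3$ | $d$ |
| **LES-LSVI, capped** | $dH\sqrt T$ | $d^3H^3$ | $d$ |

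**Randomized and ensemble exploration in RL.** From Anonymous (2026) we take the signed and absolute modes, optimism of the ensemble average, and the pairwise comparison of members in Lemma 5. The recursion along an optimal policy is due to Zanette et al. (2020). Averaging over optimistic draws goes back to Abeille and Lazaric (2017). Cassel and Rosenberg (2026) reach the tabular minimax rate by taking a quantile over an ensemble.

**Variance-weighted regression.** Our weights draw on Zhou et al. (2021) and He et al. (2023), and their uncertainty term on Zhou and Gu (2022). Separating $V^*$ from the target follows Azar et al. (2017). The fit $V^{\ell,+}$ plays the role of the over-optimistic values of Hu et al. (2022) and Agarwal et al. (2023). The latter control these values with a non-Markov exploration rule. A recent paper on linear Markov games (arXiv:2612.45316) also avoids running minima through an envelope construction; we make no comparison with its lower-order term.

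Layers sampled at geometrically decreasing rates appear in corruption-robust learning (Lykouris et al., 2018; 2021). Our contribution is to combine them with increasing defaults in order to certify and bound variance weights (Lemmas 2, 3 and 6).

**Ensemble sampling in bandits.** Janz et al. (2026) prove $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ regret with $\widetilde{\mathcal O}(d)$ members, and Hwang and Oh (2026) reduce the ensemble size by refreshing it. Random signs were used by Janz et al. (2024), and absolute perturbations by Kitamura et al. (2026). Our cap is related to the bounded random confidence multiplier of Vaswani et al. (2020). Gopalan (2026) attains the minimax rate for a fixed action set using fresh Gaussian samples.

## B THEORETICAL GUARANTEES FOR LINEAR MDPS

### B.1 Cumulative Regret

**Proof of Theorem 1.** Write $u_{k,h}=u^{\ell_k}_{k,h}(x_{k,h})$. For each $h$ and $\ell\le L$, apply Lemma 9(b) to the vectors $\mathbb 1\{\ell_k\ge\ell\}\phi_{k,h}/\sigma_{k,h}$, and keep only the terms with $\ell_k=\ell$. Summing over $h$ and $\ell$ gives

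$$\sum_{k,h}\min\{1,u_{k,h}^2/\sigma_{k,h}^2\}\le\Phi:=2dH(L+1)\log(1+KB^2).\tag{6}$$

At most $\Phi$ pairs $(k,h)$ have $u_{k,h}>\sigma_{k,h}$. Applying Cauchy–Schwarz to the remaining pairs, we obtain

$$\sum_kY_k\le H\Phi+\rho\Big(\Phi\sum_k\Sigma_k\Big)^{1/2}.\tag{7}$$

Let $\mathcal Y=\sum_k\mathbb E_kY_k$. The variables $Y_k$, $\Sigma_k$ and the regret of episode $k$ are nonnegative. They are always bounded by $H^2$, $4dHB^2$ and $H$, respectively. Apply Lemma 10 to each of them with failure probability $\delta/8$, and then apply Lemmas 5 and 6 on $\mathcal E$. With probability at least $1-\delta$,

$$\mathcal Y\le2\sum_kY_k+2H^2\iota,\qquad\sum_k\Sigma_k\le CB^2(K+dH\iota+d\gamma\mathcal Y),$$

$$\mathrm{Regret}(K)\le6000\gamma\mathcal Y+H\iota.$$

Combining the first two inequalities with (7) gives

$$\mathcal Y\le2H\Phi+2H^2\iota+C\rho B\sqrt{\Phi(K+dH\iota)}+C\rho B\sqrt{\Phi d\gamma\mathcal Y}.$$

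The last term is at most $\mathcal Y/2+C\rho^2B^2\Phi d\gamma$. Since $B=\widetilde{\mathcal O}(H)$, $\Phi=\widetilde{\mathcal O}(dH)$, $\gamma=\widetilde{\mathcal O}(1)$ and $\rho\ge1$, it follows that

$$\mathcal Y\le\widetilde{\mathcal O}\big(\rho\sqrt{dH^3K}+\rho^2d^2H^3\big).$$

Substituting $T=KH$ and the three values of $\rho$ completes the proof. ∎

Inequality (6) and the bound $\sigma^2_{k,h}\le4dB^2$ also show that $u_{k,h}>\alpha_L$ on at most $4dB^2\Phi/\alpha_L^2$ steps. This proves the claim in Remark 2.

### B.2 Proofs of Technical Lemmas

#### B.2.1 Proof of Lemma 1

Fix $(h,\ell)$ and suppress these indices.

*Norm bound.* We have $\|\sqrt\lambda g^j\|_{\Lambda_k^{-1}}\le\|g^j\|_2$. By Gaussian concentration, $\|g^j\|_2\le\sqrt d+\sqrt{2\log(1/\delta')}$ with probability at least $1-\delta'$. The vector $\mathbb 1\{\ell_i\ge\ell\}\phi_i/\sigma_i$ has norm at most one and is determined before $\xi_i^j$ is drawn. Lemma 9(a) therefore bounds the rest of $z_k^j$. Taking $\delta'=\delta/(16mH(L+1))$ and a union bound proves the norm bound with failure probability $\delta/8$.

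*Exceedance.* Take a net of the unit sphere with radius $1/(80\Gamma B\sqrt K)$ and at most $(240\Gamma B\sqrt K)^d$ points. For a net point $\bar v$, apply Lemma 8 with

$$\xi_0=(\langle\bar v,g^j\rangle)_j,\qquad c_0=\sqrt\lambda,\qquad c_i=\mathbb 1\{\ell_i\ge\ell\}\langle\bar v,\phi_i\rangle/\sigma_i.$$

The clock is $\|\bar v\|^2_{\Lambda_k}\in[B^{-2},K]$. For a union bound over the net and $(h,\ell)$ with total failure probability $\delta/8$, it suffices that $m\ge Cd(\iota+\log C_m)$. This holds when $C_m$ is large enough. Thus, for every $k$ and $\bar v$, at least $m/10$ members satisfy $\langle\bar v,z_k^j\rangle\ge\|\bar v\|_{\Lambda_k}/20$.

Any unit vector $v$ has a net point with $\|v-\bar v\|_{\Lambda_k}\le\|v\|_{\Lambda_k}/(80\Gamma)$. For the same members,

$$\langle v,z_k^j\rangle\ge\Big[\frac1{20}\Big(1-\frac1{80\Gamma}\Big)-\frac1{80}\Big]\|v\|_{\Lambda_k}\ge\frac{\|v\|_{\Lambda_k}}{40}.$$

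Homogeneity extends this to all $v$. Finally, Cauchy–Schwarz gives $|X_k^j|\le\eta\Gamma u_k$. Together with the cap in the capped mode, this proves the bound on $\psi_h$. ∎

#### B.2.2 Proof of Lemma 2

For $t\ge h$, let

$$e_t=\langle\phi,\hat w_t-w_t(V_{t+1})\rangle+\psi_t.$$

Accuracy and Lemma 1 give $|e_t|\le\rho u^\ell_{k,t}$. With $\nu_t=\nu(u^\ell_{k,t})$, recursion (1) reads

$$Q_t=\nu_t(r_t+e_t+P_tV_{t+1})+(1-\nu_t)b.\tag{8}$$

Along a trajectory, put $N_t=\prod_{t'=h}^t\nu_{t'}(x_{t'})$ and $N_{h-1}=1$. Then $\sum_{t=h}^HN_{t-1}(1-\nu_t)=1-N_H$. Iterating $V_t(s_t)\ge Q_t(x_t)$ gives

$$V_h(s)\ge\mathbb E_\pi\Big[\sum_{t=h}^HN_t(r_t+e_t)(x_t)+b(1-N_H)\,\Big|\,s_h=s\Big],\tag{9}$$

with equality when $\pi=\hat\pi$.

On every trajectory,

$$0\le\sum_t(1-N_t)r_t\le H(1-N_H).$$

By (3), we also have

$$\sum_tN_t|e_t|\le\sum_tN_{t-1}\Big[\frac\epsilon H+H(1-\nu_t)\Big]\le\epsilon+H(1-N_H).$$

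Since $1-N_H$ has expectation $q_h^\pi(s)$, inserting these two bounds into (9) proves (4). Finally, (4) implies $-3H-1\le V_h\le(7L+7)H+1$, so $|V_h|\le B$. ∎

#### B.2.3 Proof of Lemma 3

Drop the index $h$, and write $V^\pm=V_{i,h}^{\ell,\pm}$ and $D=D^\ell_{i,h}$. Let $\tilde q$ denote the stopping probability of layer $\ell+1$ in episode $i$. Since $b_\ell\ge2H$, Lemma 2 gives

$$V^-\le V^*+\epsilon,\qquad V^+\ge V^*+3H\tilde q^{\pi^*}-\epsilon.\tag{10}$$

Hence $-\epsilon\le V^+-V^*\le D-2\epsilon$. In particular $D\ge\epsilon$, and the first claim follows.

Let $q$ denote the stopping probability of layer $\ell'$ in episode $k$. Since $\Lambda_{k,t}^{\ell'}\succeq\Lambda_{i,t}^{\ell+1}$ for all $t$, we have $q^\pi\le\tilde q^\pi$ for every $\pi$. Let $\hat\pi$ be the greedy policy of $V$. The upper bound in (4) for $V$ and the lower bound in (4) for $V^+$ give

$$V\le V^{\hat\pi}+(b_\ell+H)\tilde q^{\hat\pi}+\epsilon\le V^++2\epsilon\le V^*+D.$$

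The lower bound in (4) for $V$, together with (10), gives

$$V^*-V\le3H\tilde q^{\pi^*}+\epsilon\le V^+-V^*+2\epsilon\le D.\qquad∎$$

#### B.2.4 Proof of Lemma 4

**A deterministic function class.** Let $\Psi(t,u)$ be $t$, $|t|$ or $\min\{|t|,\eta u\}$, according to the mode. Let $\mathcal V$ consist of the functions bounded by $B$ in absolute value that have the form

$$s\mapsto\max_a\Big\{\nu(\|\phi\|_A)\big[\langle\phi,w\rangle+\Psi(\langle\phi,y\rangle,\|\phi\|_A)\big]+\big[1-\nu(\|\phi\|_A)\big]b\Big\},\qquad\phi=\phi(s,a),$$

where

$$\|w\|_2\le2KB^3,\qquad\|y\|_2\le\eta\Gamma B,\qquad0\preceq A\preceq B^2I_d,\qquad|b|\le B.$$

This class contains the zero function.

The map $\nu$ is $(\rho/H)$-Lipschitz, and $|\|\phi\|_A-\|\phi\|_{A'}|\le\|A-A'\|_F^{1/2}$. Two functions in $\mathcal V$ therefore differ uniformly by at most

$$\|w-w'\|_2+\|y-y'\|_2+|b-b'|+\Big[\eta+\frac\rho H(2KB^3+\eta\Gamma B+B)\Big]\|A-A'\|_F^{1/2}.$$

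Put $\epsilon_0=1/(6dBK)$. Covering the $\mathcal O(d^2)$ parameters gives a uniform $\epsilon_0$-net $\mathcal C\subseteq\mathcal V$ with $\log|\mathcal C|\le Cd^2(\iota+\log C_\beta)$.

We call $V\in\mathcal V$ *certified for $(k,h,\ell)$* if every $i\in\mathcal I_k^\ell$ satisfies

$$\mathbb V_hV^*_{h+1}(x_{i,h})\le2\sigma_{i,h}^2,\qquad d\,P_h[(V-V_{h+1}^*)^2](x_{i,h})\le\sigma_{i,h}^2.\tag{11}$$

Define

$$M^\ell_{k,h}(f)=\sum_{i\in\mathcal I_k^\ell}\sigma_{i,h}^{-2}\phi_{i,h}\big[f(s_{i,h+1})-P_hf(x_{i,h})\big].$$

**Lemma 7 (Certified targets).** *With probability at least $1-\delta/8$, the following holds for all $k,h$ and $\ell\le L+1$. For every $V$ certified for $(k,h,\ell)$ and each $f\in\{V,V^2/(2B)\}$,*

$$\|M_{k,h}^\ell(f)\|_{(\Lambda_{k,h}^\ell)^{-1}}\le\beta-2\sqrt d.$$

*Proof.* Fix $(h,\ell)$ and suppress these indices.

*A fixed function and direction.* Fix a deterministic $f$ with $|f|\le2B$, a vector $v$, and $n\in\{1,d\}$. Set

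$$t=n\sqrt d,\qquad c_i=\langle v,\phi_i\rangle/\sigma_i^2,\qquad\zeta_i=f(s_{i,h+1})-Pf(x_i),$$

$$I_i=\mathbb 1\big\{\ell_i\ge\ell,\ \|v\|_{\Lambda_i}\le2,\ n\mathbb Vf(x_i)\le4\sigma_i^2\big\}.$$

The variables $I_i,c_i,\sigma_i$ are determined before $s_{i,h+1}$ is drawn. We claim that, conditionally on the history at that time and on $\{I_i=1\}$,

$$\mathbb E\,e^{tc_i\zeta_i}\le\exp(4t^2c_i^2\sigma_i^2/n).$$

There are two cases.

- If $\sigma_i^2=4dB^2$, Hoeffding's lemma gives the stronger bound $\exp(2t^2c_i^2B^2)$.
- Otherwise, (2) gives $\sigma_i^2\ge8dB\beta u_i^{\ell_i+1}(x_i)\ge8d^{3/2}Bu_i^\ell(x_i)$. Since $|\langle v,\phi_i\rangle|\le2u_i^\ell(x_i)$ and $|\zeta_i|\le4B$, we have $|tc_i\zeta_i|\le1$. The claim then follows from $e^y\le1+y+y^2$ for $|y|\le1$.

Apply Ville's inequality to the resulting exponential supermartingale, and note that $\sum_{i\in\mathcal I_k}c_i^2\sigma_i^2\le\|v\|_{\Lambda_k}^2$. With probability at least $1-\delta'$,

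$$\langle v,M_k(f)\rangle\le16\sqrt d+\frac{\log(1/\delta')}{n\sqrt d}\tag{12}$$

for every $k$ such that $\|v\|_{\Lambda_k}\le2$ and $n\mathbb Vf(x_i)\le4\sigma_i^2$ for all $i\in\mathcal I_k$.

*Union bound.* Let $\chi$ be either $y\mapsto y$ or $y\mapsto y^2/(2B)$. Both maps are $1$-Lipschitz and bounded by $B$ on $[-B,B]$. Let $\bar v$ range over an $\epsilon_0$-net of the Euclidean ball of radius $B$. For all $\chi,\bar v,h,\ell$, we apply (12) to two families, allotting total failure probability $\delta/16$ to each:

- $f=\chi\circ V^*_{h+1}$ with $n=1$, for which $\log(1/\delta')\le Cd\iota$;
- $f=\chi\circ\bar V-\chi\circ V^*_{h+1}$ with $\bar V\in\mathcal C$ and $n=d$, for which $\log(1/\delta')\le Cd^2(\iota+\log C_\beta)$.

*Approximation.* Let $V$ be certified and let $\|v\|_{\Lambda_k}\le1$, so that $\|v\|_2\le B$. Choose net points $\bar V$ and $\bar v$ for them. Then $\|\bar v\|_{\Lambda_k}\le1+\sqrt K\epsilon_0\le2$. By (11), at every $x_i$ with $i\in\mathcal I_k$,

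$$\mathbb V(\chi\circ V^*_{h+1})\le2\sigma_i^2,\qquad d\,\mathbb V(\chi\circ\bar V-\chi\circ V_{h+1}^*)\le2\sigma_i^2+2d\epsilon_0^2\le4\sigma_i^2.$$

Thus (12) applies to both functions.

Since $\|M_k(f)\|_2\le2K\|f\|_\infty$, replacing $(\bar v,\bar V)$ by $(v,V)$ costs at most $4KB\epsilon_0\le1$. Adding the two bounds and taking the supremum over $v$ gives

$$\|M_k(\chi\circ V)\|_{\Lambda_k^{-1}}\le C\sqrt d(\iota+\log C_\beta).$$

This is at most $\beta-2\sqrt d$ when $C_\beta$ is large enough. ∎

**Consequences for regression.** Let $\mathcal E$ be the intersection of $\mathcal E_1$ with the event of Lemma 7. For a target $r+V$, the normal equations give

$$\Lambda(\hat w-w_h(V))=M(V)-\lambda w_h(V).$$

If $|V|\le B$, then $\sqrt\lambda\|w_h(V)\|_2\le2\sqrt d$. The same identity and bound hold without the reward. On $\mathcal E$, a certified $V$ therefore satisfies

$$\|\hat w-w_h(V)\|_\Lambda\le\beta,\qquad|\hat PV-P_hV|\le\beta u,\qquad|\hat P[V^2]-P_h[V^2]|\le2B\beta u.\tag{13}$$

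Here $\hat w$, $\Lambda$, $\hat P$ and $u$ refer to the episode, step and layer for which $V$ is certified.

**Induction.** We prove by induction on $k$ that, in every fit of episode $k$, each $V_{h+1}$ is certified for the regression in which it is used. By (13), this implies that the fit is accurate.

We first show that the statement for an episode $i$ implies (5) for that episode. Apply (13) to $V^\pm=V_{i,h+1}^{\ell,\pm}$ in layer $\ell+1$. The term $\min\{B^2,(\hat PV^+)^2\}$ is the square of the projection of $\hat PV^+$ onto $[-B,B]$. Hence

$$|\hat\tau^\ell_{i,h}-\tau^\ell_{i,h}|\le(2B+2B+4dB)\beta u_{i,h}^{\ell+1}\le8dB\beta u_{i,h}^{\ell+1}.$$

Since $\tau_{i,h}^\ell\ge0$ by Lemma 3, definition (2) now gives (5).

Lemmas 2 and 3 also give $(V^+-V^*_{h+1})^2\le2BD^\ell_{i,h+1}$. Consequently,

$$\begin{aligned}\mathbb V_hV_{h+1}^*&\le2\mathbb V_hV^++4B\,P_hD^\ell_{i,h+1}\le2\tau_{i,h}^\ell,\\ \tau_{i,h}^\ell&\le2\mathbb V_hV_{h+1}^*+6dB\,P_hD_{i,h+1}^\ell.\end{aligned}\tag{14}$$

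Now assume the statement for all $i<k$. Take a fit of episode $k$ that uses the data of layer $\ell'$. By construction, its default lies in $[-H,\min\{b_{\ell'},b_L+3H\}]$. We argue backward in $h$. Suppose the fit is accurate from step $h+1$, which holds vacuously for $h=H$.

*Membership in $\mathcal V$.* This is clear for $h=H$. For $h<H$, Lemma 2 bounds $V_{h+1}$ and $V_{h+2}$ by $B$, so $\|\hat w_{h+1}\|_2\le B^2K(1+B)\le2KB^3$. The perturbation parameter is $y=\pm\eta\Lambda^{-1}z$ or $y=0$, and Lemma 1 gives $\|y\|_2\le\eta\Gamma B$. Thus $V_{h+1}\in\mathcal V$.

*Condition (11).* Let $i\in\mathcal I_k^{\ell'}$. If $\sigma_{i,h}^2=4dB^2$, then (11) follows from boundedness. Otherwise, (5) gives $\sigma^2_{i,h}\ge\tau^{\ell_i}_{i,h}(x_{i,h})$, and the first part of (11) follows from (14). Since $\ell'\le\ell_i$, Lemma 3 applies and gives

$$d\,P_h[(V_{h+1}-V_{h+1}^*)^2]\le2dB\,P_hD_{i,h+1}^{\ell_i}\le\tau_{i,h}^{\ell_i}.$$

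This is the second part of (11).

So $V_{h+1}$ is certified, and by (13) the fit is accurate from step $h$. This completes both inductions. ∎

#### B.2.5 Proof of Lemma 5

Fix $k$ and $\ell$, and suppress them.

**Bellman residuals.** Put $y_h=\min\{H,\rho u_h\}$. By (8),

$$\Delta_h^\omega:=Q^\omega_h-r_h-P_hV^\omega_{h+1}=\nu_he_h+(1-\nu_h)(b_\ell-r_h-P_hV^\omega_{h+1}).$$

We have $\nu_h|e_h|\le\min\{\rho u_h,\rho\alpha_U\}\le2y_h$. Also $1-\nu_h\le y_h/H$ by (3), and the last bracket is at most $2B$ in absolute value. Hence $|\Delta_h^\omega|\le3\gamma y_h$.

For any policy $\pi$, telescoping gives $V_1^\omega-V_1^\pi\ge\mathbb E_\pi\sum_h\Delta^\omega_h(x_h)$, with equality for $\pi=\pi^\omega$. Writing $Y(\pi)=\mathbb E_\pi\sum_hy_h(x_h)$, we obtain

$$V_1^\pi-3\gamma Y(\pi)\le V_1^\omega\le V_1^{\pi^\omega}+3\gamma Y(\pi^\omega).\tag{15}$$

Since $\mathbb E_\omega Y(\pi^\omega)=\bar Y$, the first claim follows. For the second claim, it remains to bound $V_1^*-\mathbb E_\omega V_1^\omega$.

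**Absolute and capped modes.** Apply Lemma 1 with $v=\Lambda_h^{-1}\phi(x)$. At least a tenth of the members have $\psi_h(x)\ge\eta u_h(x)/40$, and all members have $\psi_h(x)\ge0$. Thus $\mathbb E_\omega\psi_h\ge\beta u_h$, and accuracy gives $\mathbb E_\omega e_h\ge0$.

Suppose that $\mathbb E_\omega V^\omega_{h+1}\ge V^*_{h+1}$. The factor $\nu_h$ does not depend on $\omega$, and $b_\ell\ge Q_h^*$. Averaging (8) therefore gives $\mathbb E_\omega Q_h^\omega\ge Q_h^*$. By convexity of the maximum, $\mathbb E_\omega V_h^\omega\ge V_h^*$. Backward induction yields $\mathbb E_\omega V_1^\omega\ge V_1^*$, which proves the second claim in these modes.

**Signed mode.** With $N_t$ as in (9) for $h=1$, define

$$\phi_t^*=\mathbb E_{\pi^*}[N_t\phi(x_t)],\qquad c_t=\|\phi_t^*\|_{\Lambda_t^{-1}},\qquad\bar X_t^j=\eta\langle\phi_t^*,\Lambda_t^{-1}z_t^j\rangle.$$

The vectors $\phi_t^*$ do not depend on $\omega$. Since $b_\ell\ge H$, inequality (9) for $\pi^*$ gives

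$$V_1^\omega-V_1^*\ge\sum_t\kappa_t\bar X_t^j-\beta\sum_tc_t\ge\sum_t\kappa_t\bar X_t^j-\beta\sqrt H\|c\|_2.$$

Call $\omega$ *optimistic* if $V_1^\omega\ge V_1^*$. If $c=0$, every draw is optimistic. Otherwise, let

$$Z_j=\|c\|_2^{-2}\sum_tc_t^2\,\mathbb 1\{\bar X_t^j\ge\eta c_t/40\}\in[0,1].$$

By Lemma 1, the average of $Z_j$ over $j$ is at least $1/10$. So at least $m/20$ members have $Z_j\ge1/20$, and each of these satisfies $\sum_t(\bar X_t^j)^2\ge\eta^2\|c\|_2^2/32000$.

Fix such a member. Over the random signs, $R=\sum_t\kappa_t\bar X_t^j$ is symmetric and satisfies $\mathbb ER^4\le3(\mathbb ER^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/24$,

$$R\ge\sqrt{\mathbb ER^2/2}\ge\eta\|c\|_2/\sqrt{64000}\ge\beta\sqrt H\|c\|_2.$$

Therefore at least a $1/480$ fraction of all draws are optimistic.

For an optimistic $\omega'$ and any $\omega$, (15) gives

$$V_1^*-V_1^\omega\le V_1^{\omega'}-V_1^\omega\le6\gamma Y(\pi^{\omega'}).$$

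Averaging over the optimistic $\omega'$ and using $Y\ge0$ yields $V_1^*-V_1^\omega\le2880\gamma\bar Y$. Adding the first claim proves the second. ∎

#### B.2.6 Proof of Lemma 6

Fix $k$, a layer $\ell<L$, two draws $\omega,\omega'$, and a step $h$. Suppress $k$, and start all trajectories at $s_{k,1}$. Let $\pi=\pi^{\ell,\omega}$, and let $\pi^+$ be the greedy policy of $V^{\ell,+}$. Let $\pi'$ follow $\pi$ through step $h$ and $\pi^+$ afterward.

The fits $V^{\ell,+}$, $V^{\ell,-}$ and $V^{\ell+1,\omega'}$ all use layer $\ell+1$, so they share the same stopping probabilities $q$. Put $q'=q_1^{\pi'}(s_{k,1})$. Removing factors from the product that defines $q'$ shows that

$$\mathbb E_\pi\,q_{h+1}^{\pi^+}(s_{h+1})\le q',\qquad\mathbb E_\pi\big[1-\nu(u_h^{\ell+1}(x_h))\big]\le q'.\tag{16}$$

**Bounding the weight by $q'$.** Lemma 2 at step $h+1$ gives

$$V^{\ell,+}_{h+1}\le V_{h+1}^{\pi^+}+(b_\ell+4H)q_{h+1}^{\pi^+}+\epsilon,\qquad V^{\ell,-}_{h+1}\ge V_{h+1}^{\pi^+}-3Hq_{h+1}^{\pi^+}-\epsilon.\tag{17}$$

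Since $b_\ell+7H\le B$, it follows that $D^\ell_{h+1}\le Bq_{h+1}^{\pi^+}+5\epsilon$.

Moreover, every $u\ge0$ satisfies

$$\min\{4dB^2,16dB\beta u\}\le16dB\big[\epsilon+B(1-\nu(u))\big].$$

This is immediate when $\nu(u)=0$, and it follows from (3) and $\beta\le\rho$ otherwise.

Combining these two bounds with (5), (14), (16) and $\epsilon=1/d$ gives

$$\mathbb E_\pi S_h^\ell(x_h)\le2\,\mathbb E_\pi\mathbb V_hV_{h+1}^*(x_h)+47B+22dB^2q'.\tag{18}$$

**Bounding $q'$ through the next layer.** By (10) and (17),

$$V_{h+1}^{\pi^+}\ge V^*_{h+1}-(b_\ell+4H)q_{h+1}^{\pi^+}-2\epsilon.$$

Using $V^*_{h+1}\ge V^\pi_{h+1}$ and (16), we obtain

$$V_1^{\pi'}\ge V_1^\pi-(b_\ell+4H)q'-2\epsilon.$$

Now apply the lower bound in (4) to $V^{\ell+1,\omega'}$ and the policy $\pi'$. Since $b_{\ell+1}-2H=b_\ell+5H$,

$$V_1^{\ell+1,\omega'}\ge V_1^{\pi'}+(b_\ell+5H)q'-\epsilon\ge V_1^\pi+Hq'-3\epsilon.$$

No policy has value above $V_1^*$, so

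$$Hq'\le G+3\epsilon,\qquad G:=\big(V_1^{\ell+1,\omega'}-V_1^{\pi^{\ell+1,\omega'}}\big)+\big(V_1^*-V_1^\pi\big).\tag{19}$$

The quantity $G$ does not depend on $h$.

**Summing over steps and layers.** For every pair $(s,a)$, we have $0\le P_hV^*_{h+1}(s,a)\le V_h^*(s)\le H$. Telescoping twice gives

$$\begin{aligned}\mathbb E_\pi\sum_h\mathbb V_hV^*_{h+1}(x_h)&\le\mathbb E_\pi\sum_h\Big[V_h^*(s_h)^2-\big(P_hV_{h+1}^*(x_h)\big)^2\Big]\\&\le2H\,\mathbb E_\pi\sum_h\big[V_h^*(s_h)-P_hV_{h+1}^*(x_h)\big]\le2H^2.\end{aligned}$$

Summing (18) over $h$ and using (19) therefore gives

$$\mathbb E_\pi\sum_hS_h^\ell(x_h)\le117B^2+22dB^2G.$$

Averaging over $\omega$ and $\omega'$ and applying Lemma 5, we find

$$\mathbb E[\Sigma_k\mid\mathcal F_k,\ell_k=\ell]\le CB^2\big[1+d\gamma(\bar Y_k^\ell+\bar Y_k^{\ell+1})\big].$$

Since $p_\ell\le2p_{\ell+1}$, we have $\sum_{\ell<L}p_\ell(\bar Y_k^\ell+\bar Y_k^{\ell+1})\le3\,\mathbb E_kY_k$. The top layer contributes at most $p_L\cdot4dHB^2\le2B^2$ to $\mathbb E_k\Sigma_k$. Adding these contributions proves the lemma. ∎

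## C AUXILIARY LEMMAS

The first lemma combines the diagonal Gaussian embedding theorem of Janz et al. (2026, Section 5) with their Brownian exceedance theorem, at threshold $1/20$ and frequency $1/10$.

**Lemma 8 (Janz et al., 2026).** *Let $\xi_0,\dots,\xi_n$ be adapted $\mathcal N(0,I_m)$ vectors, each independent of the past. Let $c_0,\dots,c_n$ be predictable scalars. Suppose the clock $A_t=\sum_{i\le t}c_i^2$ always lies in a deterministic interval $[a,a']$ with $0<a<a'$. If*

$$m\ge40\log\big(\lceil250\log(a'/a)\rceil/\delta'\big),$$

*then with probability at least $1-\delta'$, for every $t$, at least $m/10$ coordinates of $\sum_{i\le t}c_i\xi_i$ are at least $\sqrt{A_t}/20$.*

**Lemma 9 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11).** *Let $v_1,\dots,v_K\in\mathbb R^d$ have norm at most one, and let $G_k=\lambda I_d+\sum_{i<k}v_iv_i^\top$ with $\lambda>0$.*

*(a) If the $v_i$ are predictable and the scalars $\xi_i$ are conditionally standard Gaussian, then with probability at least $1-\delta'$, for all $k$,*

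$$\Big\|\sum_{i<k}\xi_iv_i\Big\|_{G_k^{-1}}^2\le d\log(1+K/\lambda)+2\log(1/\delta').$$

*(b) Deterministically, $\sum_k\min\{1,\|v_k\|^2_{G_k^{-1}}\}\le2d\log(1+K/\lambda)$.*

**Lemma 10 (Multiplicative martingale bounds).** *Let $Z_k\in[0,c]$ be $\mathcal F_{k+1}$-measurable. Each of the following holds with probability at least $1-\delta'$:*

$$\sum_kZ_k\le2\sum_k\mathbb E_kZ_k+c\log\frac1{\delta'},\qquad\sum_k\mathbb E_kZ_k\le2\sum_kZ_k+2c\log\frac1{\delta'}.$$

*Proof.* For $y\in[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence both $\exp(\sum_k(Z_k-2\mathbb E_kZ_k)/c)$ and $\exp(\sum_k(\mathbb E_kZ_k/2-Z_k)/c)$ have expectation at most one. Markov's inequality gives the two claims. ∎
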